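\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bd}{\mathbf d}
\newcommand{\D}{\mathcal D_{nm}}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{A Short Proof of Asymptotic Optimality of Bayesian Multiple
Testing for Inverse Model Selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee and Bhattacharya (2020a) choose among inverse regression models by
testing one null hypothesis per model. Their main theorem says that, almost
surely, the procedure ends up selecting the model with the least
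Kullback--Leibler divergence rate from the truth, even under dependence and
misspecification. Their proof goes through consistency of every leave-one-out
posterior of the covariates.

In this article we give a short, self-contained proof that does not need such
consistency. The inverse part of the null hypothesis only asks an average of
bounded variables to fall in an enlargement of its own credible interval, and a
single variance inequality shows that it does. The argument allows any prior on
the unobserved covariates and yields the rate $1/n$. The original statement
leaves four points tacit or ambiguous. We make them explicit and show that the
theorem fails if any one of them is dropped.
\\[2mm]
{\bf Keywords:} {\it Bayesian multiple testing; Inverse reference distribution;
Kullback--Leibler divergence rate; Misspecification; Model selection.}
\end{abstract}

\section{Introduction}

In inverse regression the responses are modelled given the covariates, but it is
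the covariates that one wishes to recover. Bhattacharya (2013) proposed to assess
such a model by drawing each covariate from its leave-one-out posterior and
computing a discrepancy measure of the draws. The law of this measure, called the
inverse reference distribution, is then compared with the observed discrepancy.
Chatterjee and Bhattacharya (2020a), henceforth CB, built a multiple testing
procedure for model selection on this idea. Their main result, Theorems 7 and 8
of CB, is that the procedure is asymptotically optimal: it retains the null
hypothesis of the best model and rejects all the others.

The only proof known to us is that of CB. It invokes the posterior convergence
theory of Shalizi (2009), the Bayes factor theorem of Chatterjee, Maitra and
Bhattacharya (2020), and the cross-validation theory of Chatterjee and
Bhattacharya (2020b). From these it derives, in five intermediate theorems, the
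limits of the model probabilities, of the leave-one-out posteriors and their
moments, of the discrepancies, and of the ends of the credible interval. The first
of these inputs has recently been questioned: Mildner (2026) reports errors in
Shalizi's proofs, notes that the uniformity assumption there has two readings,
and develops a general replacement theory.

Our proof consists of two lemmas and uses none of these results. The first treats
the model index and the parameter together, so that Bayes factors and posterior
concentration need no separate arguments. Its method is the classical one of
Schwartz (1965) and Barron, Schervish and Wasserman (1999). The closest statements
are Lemma 3 and Theorem 3 of Shalizi (2009), Theorem 2 of Miller (2021), and
Theorem 3.4 with Lemmas 3.5 and 3.6 of Mildner (2026). We prove it in full but
claim no novelty for it.

The main saving comes from the second lemma. There is no need to find out where
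the reference distribution concentrates, because its credible interval is already
there. It suffices that the variance be small, and averaging achieves this even
when no leave-one-out posterior concentrates. That a set of fixed probability has
an enlargement of probability near one is the familiar principle of concentration
of measure (Ledoux, 2001). Our contribution is to observe that it replaces the
cross-validation theory in this problem.

One qualification is needed. The statement in CB is false on some literal
readings, so any proof must settle what it means. We do so through conventions
(C1)--(C4) below. Two of them concern separation and uniformity, which the proof
in CB also relies on. The other two specify objects that occur in the null
hypotheses.

Sections \ref{sec:setup} and \ref{sec:conditions} describe the procedure and the
assumptions. The whole proof is in Sections \ref{sec:v} and \ref{sec:opt}.
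Section \ref{sec:a} is a complement that derives (C4), and removes (C3), under
conditions on the model and the design. Section \ref{sec:summary} concludes, and
the Appendix shows that each convention is needed.

\section{The multiple testing framework for inverse model selection}
\label{sec:setup}

\subsection{Competing models and their inverse reference distributions}

The covariates $\bX_n=(x_1,\dots,x_n)$ are fixed points of a compact set
$\mathcal X\subset\mathbb R$ of diameter $D$. The responses are
$\bY_{nm}=(y_{ij})_{i\le n,\,j\le m}$, and $\D=(\bX_n,\bY_{nm})$. There are models
$\M_1,\dots,\M_K$, where $1<K<\infty$. Model $\M_k$ has a parameter space $\Theta_k$
with prior probability measure $\pi_k$, and likelihood
$\prod_{i\le n}g_i(\theta,x_i)$, where
\[
 g_i(\theta,x)=\prod_{j\le m}f(y_{ij}\mid\theta,x,y_{1j},\dots,y_{i-1,j},\M_k).
\]
We regard the $\Theta_k$ as disjoint. The model index $\zeta$ has prior
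probabilities $w_k>0$; if the mixture weights are random, $w_k$ is the prior mean
of the $k$-th weight. The true law need not belong to any of the models, but all
laws have densities with respect to a common measure. ``Almost surely'' refers to
the true law.

Fix measurable sets $\tilde\Theta_k\subseteq\Theta_k$. For each $i$, replace $x_i$
in the likelihood by an unknown $\tilde x_i\in\mathcal X$, with any prior
$\pi(d\tilde x_i\mid\theta,\M_k)$ for which the cross-validation posterior
\begin{equation}\label{eq:cv}
 \pi(d\tilde x_i\mid\bX_{n,-i},\bY_{nm},\M_k,\tilde\Theta_k)
\end{equation}
is defined. Here $\bX_{n,-i}$ omits $x_i$, and $\theta$ is restricted to
$\tilde\Theta_k$. Let $\hat x_i$ and $\sigma_i^2$ be the mean and variance of
\eqref{eq:cv}. For a constant $c>0$, the two discrepancy measures of CB are
\begin{equation}\label{eq:T}
 T^{(k)}(z_1,\dots,z_n)=\frac1n\sum_{i=1}^n
 \frac{|z_i-\hat x_i|^r}{(\sigma_i^2+c)^{r/2}},\qquad r=1\text{ or }2.
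\end{equation}
On $\mathcal X^n$ every summand lies in $[0,C]$, where $C=\max\{1,D^2/c\}$.

Let $\tilde\bX_n$ consist of one draw from each posterior \eqref{eq:cv}. The law of
$T^{(k)}(\tilde\bX_n)$ given the data is the inverse reference distribution. Let
$[\ell_{knm},u_{knm}]$ be any interval to which it gives probability at least
$1-\alpha$, where $0<\alpha<1$.

\subsection{The hypotheses and the decision rule}

Given $\varepsilon>0$ and centring constants $a_k$, the null hypothesis $H_{0k}$
states that $\zeta=k$, $\theta\in\tilde\Theta_k$ and
\begin{equation}\label{eq:event}
 T^{(k)}(\tilde\bX_n)-T^{(k)}(\bX_n)\in
 [\ell_{knm}-a_k-\varepsilon,\;u_{knm}-a_k+\varepsilon].
\end{equation}
The alternative $H_{1k}$ is its complement. If $q_{knm}$ is the probability of
\eqref{eq:event} under the inverse reference distribution, then $H_{1k}$ has
posterior probability
\begin{equation}\label{eq:v}
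 v_{knm}=1-\pi(\zeta=k,\,\theta\in\tilde\Theta_k\mid\D)\,q_{knm}.
\end{equation}
As in M\"uller et al.\ (2004), the procedure rejects $H_{0k}$, written
$\hat d_k=1$, if $v_{knm}>\beta_{nm}$, and sets $\hat d_k=0$ otherwise. The
condition of CB on the thresholds amounts to the following.
\begin{itemize}[leftmargin=3em]
\item[(A1)] There is $\beta_0>0$ such that $\beta_0\le\beta_{nm}\le1-\beta_0$
whenever $m$ and $n$ are large enough.
\end{itemize}

\section{Shalizi's conditions and the standing conventions}
\label{sec:conditions}

\subsection{The conditions}

Fix $m$ and $k$, and let $R_n(\theta)$ be the likelihood at $\theta\in\Theta_k$
divided by the true density of $\bY_{nm}$. For measurable $A\subseteq\Theta_k$ put
$Z_n(A)=\int_AR_n\,d\pi_k$. CB assume the following for every $m$ and $k$.
\begin{enumerate}[label=(S\arabic*),leftmargin=3em,itemsep=1pt]
\item $R_n$ is jointly measurable in the data and $\theta$.
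\item The rate $h(\theta)=-\lim_nn^{-1}E\log R_n(\theta)\in[0,\infty]$ exists and is
measurable. We write $h(A)$ for its $\pi_k$-essential infimum over $A$.
\item For each $\theta$, $n^{-1}\log R_n(\theta)\to-h(\theta)$ almost surely.
\item The set $I=\{h=\infty\}$ has $\pi_k(I)<1$.
\item There are non-random sieves $\G_n\to\Theta_k$ such that
(1) $\pi_k(\G_n^c)=O(e^{-\gamma_kn})$ for some $\gamma_k>2h(\Theta_k)$;
(2) the limit in (S3) is uniform on $\G_n\setminus I$;
(3) $h(\G_n)\to h(\Theta_k)$.
\item For each $\delta>0$, almost surely, for all large $n$ and all $t\ge n$,
\[
 t^{-1}\log Z_t(\G_n)\le\delta+\limsup_{s\to\infty}s^{-1}\log Z_s(\G_n).
\]
\item $h(\G_n\cap A)\to h(A)$ whenever $\pi_k(A)>0$.
\end{enumerate}
We shall not use (S5)(3) or (S7). The best model $\M_{\tilde k}$, the same for
every $m$, is the one attaining $h_*=\min_kh(\Theta_k)$, which is finite by (S4).

In (S5)(2) the sieve may move with the sample size or be held fixed. We cover both
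readings. Put
\[
 \omega_{t,n}=\esssup_{\theta\in\G_n}\bigl|R_t(\theta)^{1/t}-e^{-h(\theta)}\bigr|,
\]
and say that the sieves \emph{control} $A$ if one of the following holds almost
surely:
\begin{enumerate}[label=(\alph*),leftmargin=3em,itemsep=1pt]
\item $\omega_{n,n}\to0$;
\item $\lim_t\omega_{t,n}=0$ for each $n$, and (S6) holds for the sets $\G_n\cap A$.
\end{enumerate}
If $\pi_k(I)=0$, the first reading of (S5)(2) gives (a), and hence control of every
set. The second reading together with (S6) gives (b) for $A=\Theta_k$. Thus control
asks for more than the printed conditions only in two respects: $I$ is not exempt
from uniformity, and on the second reading (S6) is applied to the set in question.

\subsection{The conventions}

Let $A_k=\Theta_k$ for $k\ne\tilde k$, and let
$A_{\tilde k}=\Theta_{\tilde k}\setminus\tilde\Theta_{\tilde k}$.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em,itemsep=1pt]
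\item $h(A_k)>h_*$ for every $k$ and $m$.
\item The sieves of $\M_k$ control $A_k$, for every $k$ and $m$.
\item The draws forming $\tilde\bX_n$ are independent given the data.
\item The constant $a_{\tilde k}$ is the limit of the observed discrepancy:
\[
 \lim_{m\to\infty}\limsup_{n\to\infty}|T^{(\tilde k)}(\bX_n)-a_{\tilde k}|=0
 \quad\text{almost surely.}
\]
\end{enumerate}
Convention (C1) says that the best model is unique and that $\tilde\Theta_{\tilde k}$
contains its near-minimizers. CB use these facts in proving their Theorems 1 and 2,
where they also need the conclusion of Shalizi's theory that (C2) secures.

CB describe $\tilde\bX_n$ through its marginals only, and (C3) takes their product.
Convention (C4) is how CB define the constant in \eqref{eq:event}. Their Theorem 4
asserts that the limit always exists. Appendix \ref{app:a} shows that it need not
exist under their hypotheses, and that their main theorem can then hold for no
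choice of constant. Section \ref{sec:a} proves existence under explicit conditions,
which also permit any joint law of the draws.

\section{Asymptotics of the posterior probabilities of the alternatives}
\label{sec:v}

\subsection{Posterior mass away from the best model}

\begin{lemma}\label{lem:forward}
Assume (S1)--(S4) and (S5)(1), and fix $m$. If the sieves control
$A\subseteq\Theta_k$ and $h(A)>h_*$, then almost surely
$\pi(\zeta=k,\,\theta\in A\mid\D)\to0$ exponentially fast in $n$.
\end{lemma}

\begin{proof}
Since $\gamma_k>2h(\Theta_k)\ge h_*$, we can choose
$h_*<b_1<b_2<b_3<\min\{h(A),\gamma_k\}$.

The set $\{\theta\in\Theta_{\tilde k}:h(\theta)<b_1\}$ has positive prior mass. By
(S3) and Fubini's theorem, almost surely $e^{nb_1}R_n\to\infty$ at almost every
point of it. Fatou's lemma gives $e^{nb_1}Z_n(\Theta_{\tilde k})\to\infty$.

Off the sieve, $ER_n(\theta)\le1$ gives
$E\sum_ne^{nb_2}Z_n(\G_n^c)\le\sum_ne^{nb_2}\pi_k(\G_n^c)<\infty$. So almost surely
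$Z_n(\G_n^c)\le e^{-nb_2}$ for large $n$.

On the sieve, $Z_t(\G_n\cap A)\le e^{-tb_3}$ as soon as
$\omega_{t,n}\le e^{-b_3}-e^{-h(A)}$. In case (a) take $t=n$. In case (b) let
$t\to\infty$ and apply (S6) with $\delta=b_3-b_2$. Either way,
$Z_n(\G_n\cap A)\le e^{-nb_2}$ for large $n$. Hence
\[
 \pi(\zeta=k,\,\theta\in A\mid\D)
 \le\frac{w_kZ_n(A)}{w_{\tilde k}Z_n(\Theta_{\tilde k})}
 =o\bigl(e^{-n(b_2-b_1)}\bigr).\qedhere
\]
\end{proof}

\subsection{Probability of the discrepancy event}

In the next lemma the data are fixed and the joint law of the draws is arbitrary.

\begin{lemma}\label{lem:inverse}
Let $W=T^{(k)}(\tilde\bX_n)$. If $|T^{(k)}(\bX_n)-a_k|\le\varepsilon/2$, then
\[
 1-q_{knm}\le\frac{8\Var W}{(1-\alpha)\varepsilon^2}.
\]
\end{lemma}

\begin{proof}
If \eqref{eq:event} fails, then $W$ is farther than $\varepsilon/2$ from
$[\ell_{knm},u_{knm}]$. An independent copy $W'$ lies in that interval with
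probability at least $1-\alpha$. Therefore
\[
 2\Var W=E(W-W')^2\ge(\varepsilon/2)^2(1-q_{knm})(1-\alpha).\qedhere
\]
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Theorem 7 of CB]\label{thm:main}
Assume (S1)--(S7), with conventions (C1)--(C4). Then for every $\varepsilon>0$ and
either discrepancy measure, almost surely,
\begin{equation}\label{eq:main}
 \lim_{m\to\infty}\lim_{n\to\infty}v_{knm}=
 \begin{cases}1&\text{if }k\ne\tilde k,\\ 0&\text{if }k=\tilde k.\end{cases}
\end{equation}
Indeed, for each sufficiently large $m$, $v_{\tilde knm}=O(1/n)$, and $1-v_{knm}$ is
exponentially small in $n$ for $k\ne\tilde k$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:forward}, almost surely, for every $m$,
\begin{equation}\label{eq:rho}
 \rho_{nm}:=1-\pi(\zeta=\tilde k,\,\theta\in\tilde\Theta_{\tilde k}\mid\D)
 =\sum_{k=1}^K\pi(\zeta=k,\,\theta\in A_k\mid\D)
\end{equation}
is exponentially small in $n$. For $k\ne\tilde k$, \eqref{eq:v} gives
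$1-v_{knm}\le\rho_{nm}$.

By (C3), $W=T^{(\tilde k)}(\tilde\bX_n)$ is an average of $n$ independent variables
in $[0,C]$, so $\Var W\le C^2/n$. By (C4), for each large $m$, Lemma
\ref{lem:inverse} applies for all large $n$. Then \eqref{eq:v} gives
\begin{equation}\label{eq:bound}
 v_{\tilde knm}\le\rho_{nm}+\frac{8\Var W}{(1-\alpha)\varepsilon^2},
\end{equation}
which is $O(1/n)$.
\end{proof}

\section{Asymptotic optimality and convergence of the error measures}
\label{sec:opt}

Let $\tilde\bd$ be the decision that retains $H_{0\tilde k}$ and rejects every other
null hypothesis. CB call the procedure \emph{asymptotically optimal} if
$\lim_m\lim_n\mathbf 1\{\hat\bd=\tilde\bd\}=1$ almost surely. Its conditional error
rates are
\[
 cFDR_{nm}=\frac{\sum_k\hat d_k(1-v_{knm})}{1\vee\sum_k\hat d_k},\qquad
 cFNR_{nm}=\frac{\sum_k(1-\hat d_k)v_{knm}}{1\vee\sum_k(1-\hat d_k)},
\]
and $pBFDR_{nm}$ and $pBFNR_{nm}$ are their expectations.

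\begin{theorem}[Theorems 8, 10 and 11 of CB]\label{thm:opt}
Under (A1) and the assumptions of Theorem \ref{thm:main}, the procedure is
asymptotically optimal. Moreover, $\lim_m\lim_n(cFDR_{nm}+cFNR_{nm})=0$ almost
surely, and $\lim_m\limsup_n(pBFDR_{nm}+pBFNR_{nm})=0$.
\end{theorem}

\begin{proof}
For each large $m$ and all large $n$, Theorem \ref{thm:main} gives
$v_{\tilde knm}<\beta_0$, and $v_{knm}>1-\beta_0$ for $k\ne\tilde k$. Thus
$\hat\bd=\tilde\bd$, and then $cFDR_{nm}\le\rho_{nm}$ and
$cFNR_{nm}=v_{\tilde knm}$. Both rates lie in $[0,1]$, so the last claim follows
from the reverse Fatou lemma in $n$ and bounded convergence in $m$.
\end{proof}

\begin{remark}
Under the hypothesis of Lemma \ref{lem:inverse}, $q_{knm}\ge1-\alpha$ for every joint
law of the draws. So optimality holds without (C3) whenever
$\liminf_{m,n}\beta_{nm}>\alpha$.
\end{remark}

\section{Existence of the centring constant, and dependent draws}
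\label{sec:a}

The proof of the main theorem is complete. We now identify $a_{\tilde k}$ for the
particular prior of CB. We consider only the best model and drop its index.

Let $\mu_\theta$ be the regression function, written $H(\eta(\cdot))$ in CB and
assumed continuous on $\mathcal X$. Let $\mu=\mu_{\tilde\theta}$, where
$\tilde\theta$ minimizes $h$. With $\bar y_i$ and $s_i^2$ the sample mean and
variance of $y_{i1},\dots,y_{im}$, and $c_0\ge1$, the prior of $\tilde x_i$ is
uniform on
\[
 B_{im}(\theta)=\{x\in\mathcal X:|\mu_\theta(x)-\bar y_i|\le c_0s_i/\sqrt m\}.
\]
This set can be Lebesgue-null, a case that CB leave undefined. We then place
$\tilde x_i$ at the smallest minimizer of $|\mu_\theta(x)-\bar y_i|$.

CB argue for each fixed $i$ that $\tilde x_i$ approaches a point
$x_i^*\in\mathcal X$. To average over $i\le n$ one needs some uniformity in $i$,
which the following conditions provide.
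\begin{enumerate}[label=(U\arabic*),leftmargin=3em,itemsep=1pt]
\item For each $m$, almost surely,
$L_i=\sup_{\theta\in\tilde\Theta,\,x\in\mathcal X}
|\log\{g_i(\theta,x)/g_i(\theta,x_i)\}|$ is finite for all $i$, and $L_i/i\to0$.
\item The function $\mu$ is one-to-one. For each $m$ and $\delta>0$, the sieves
control
$N_\delta=\{\theta\in\tilde\Theta:\|\mu_\theta-\mu\|_\infty>\delta\}$, and
$h(N_\delta)>h_*$.
\item With $\xi_{im}=c_0s_i/\sqrt m+2|\bar y_i-\mu(x_i^*)|$, almost surely
$\lim_m\limsup_nn^{-1}\sum_{i\le n}\xi_{im}=0$.
\end{enumerate}
For independent responses with means $\mu(x_i^*)$ and bounded variances, (U3)
follows from the strong law, since $E\xi_{im}=O(m^{-1/2})$. If, in addition, the
model is Poisson log-linear with $\tilde\Theta$ compact, then $L_i=O(1+\bar y_i)$
for fixed $m$, which gives (U1).

\begin{theorem}\label{thm:a}
Assume (S1)--(S7), (C1), (C2) and (U1)--(U3). Suppose that the design is such that
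\[
 a=c^{-r/2}\lim_{n\to\infty}\frac1n\sum_{i=1}^n|x_i-x_i^*|^r
\]
exists. Then (C4) holds with this $a$. Furthermore, for every joint law of the
draws, \eqref{eq:main} holds with $\limsup_n$ in place of $\lim_n$ for
$k=\tilde k$, and under (A1) the procedure is asymptotically optimal.
\end{theorem}

\begin{proof}
The $i$-th cross-validation law of $(\theta,\tilde x_i)$ has density proportional to
$g_i(\theta,\tilde x_i)/g_i(\theta,x_i)$ with respect to
$\pi(d\theta\mid\D,\M,\tilde\Theta)\,\pi(d\tilde x_i\mid\theta,\M)$. It therefore
gives $N_\delta$ mass at most $e^{2L_i}\pi(N_\delta\mid\D,\M,\tilde\Theta)$. The last
probability is exponentially small by Lemma \ref{lem:forward} and \eqref{eq:rho},
while $\max_{i\le n}L_i=o(n)$. So this mass tends to zero uniformly in $i\le n$.

The prior forces
$|\mu_\theta(\tilde x_i)-\bar y_i|\le c_0s_i/\sqrt m+|\mu_\theta(x_i^*)-\bar y_i|$.
For $\theta\notin N_\delta$ it follows that
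$|\mu(\tilde x_i)-\mu(x_i^*)|\le2\delta+\xi_{im}$. By compactness and injectivity,
for each $t>0$ there is $M_t$ such that $|x-x'|\le t+M_t|\mu(x)-\mu(x')|$ on
$\mathcal X^2$. Put $\kappa_{nm}=n^{-1}\sum_iE|\tilde x_i-x_i^*|$, with expectations
under \eqref{eq:cv}. Then (U3) gives
$\limsup_m\limsup_n\kappa_{nm}\le t+2M_t\delta$. Letting $\delta\to0$ along a
sequence, and then $t\to0$, we obtain $\lim_m\limsup_n\kappa_{nm}=0$ almost surely.

Now $|\hat x_i-x_i^*|\le E|\tilde x_i-x_i^*|$ and
$\sigma_i^2\le D\,E|\tilde x_i-x_i^*|$. The summands of \eqref{eq:T} are uniformly
Lipschitz in $(\hat x_i,\sigma_i^2)$, so
\[
 T(\bX_n)=\frac{c^{-r/2}}n\sum_{i=1}^n|x_i-x_i^*|^r+O(\kappa_{nm}),
\]
with a constant depending only on $c$ and $D$. This proves (C4). For any joint law,
Jensen's inequality gives
\[
 \Var W\le EW^2\le\frac C{cn}\sum_{i=1}^n\sigma_i^2\le\frac{CD}c\,\kappa_{nm}.
\]
Inequality \eqref{eq:bound} does not require (C3), and so
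$\lim_m\limsup_nv_{\tilde knm}=0$. The case $k\ne\tilde k$ and optimality follow
as before.
\end{proof}

\section{Summary and discussion}
\label{sec:summary}

The posterior probability of the best null hypothesis is a product of two factors.
The forward factor tends to one by a comparison of exponential rates. The inverse
factor tends to one because the reference distribution has small variance.

Theorems \ref{thm:main} and \ref{thm:opt} need no topology on the parameter spaces,
no attained minimizer, no continuity or injectivity of the regression function,
and no particular prior for $\tilde x_i$. They use \eqref{eq:T} only through the
bound on its summands, and so they also cover the quadratic discrepancy that CB
employ for several covariates. CB remark that, for consistent priors on
$\tilde x_i$, the limit is governed by the forward problem. The proof above shows
that this is so for any prior, once the discrepancy is centred at its own limit.

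\appendix
\section*{Appendix}
\section{None of the conventions can be dropped}

For (C1), suppose that the minimizer in $\tilde\Theta_{\tilde k}$ and a point of some
$A_k$ both have positive prior mass and induce the same law. Their posterior odds
never change, so \eqref{eq:main} fails.

In the examples below, the $z_{ij}$ are independent standard normal variables and
credible intervals are equal-tailed.

\subsection{The centring constant and the joint law of the draws}
\label{app:a}

Under (C3), convention (C4) is necessary. By Chebyshev's inequality, both ends of
the credible interval lie within $O(n^{-1/2})$ of $EW$. If
$|T^{(\tilde k)}(\bX_n)-a_{\tilde k}|\ge2\varepsilon$, then \eqref{eq:event} forces
$|W-EW|\ge\varepsilon-O(n^{-1/2})$, so that $v_{\tilde knm}\ge1-O(1/n)$. Hence
\eqref{eq:main} for all $\varepsilon>0$ implies (C4).

The printed hypotheses do not provide such a constant. Take $\mathcal X=[-1,1]$,
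$\mu_\theta(x)=x$, $r=2$, and the prior of Section \ref{sec:a}. Let the truth be
$y_{ij}=i^2z_{ij}$, and let the models be $y_{ij}\sim N(x_i,\theta i^4)$ with uniform
priors on $\Theta_1=\{2,3\}$ and $\Theta_2=\{4,5\}$. Put $\tilde\Theta_1=\{2\}$,
$\tilde\Theta_2=\{4\}$ and $\G_n=\Theta_k$. Then
\[
 h(\theta)=\tfrac m2(\log\theta+\theta^{-1}-1),\qquad \tilde k=1,\qquad x_i^*=0.
\]
As the parameter spaces are finite, (S1)--(S7), (C1) and (C2) hold. So do the
continuity and injectivity hypotheses of Theorems 2--5 of CB.

The points $\bar y_i\pm c_0s_i/\sqrt m$ fall in $\mathcal X$ with probability
$O(i^{-2})$. Hence, for all large $i$, $B_{im}=\mathcal X$ if
$|\bar y_i|<c_0s_i/\sqrt m$, and $B_{im}$ is empty otherwise. The events
$\{|\bar y_i|<c_0s_i/\sqrt m\}$ are independent, with a common probability
$\lambda_m$ that has a positive limit. On these events \eqref{eq:cv} approaches the
uniform law as $i\to\infty$. Off them it is the point mass at the sign of
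$\bar y_i$. The strong law gives
\[
 T^{(1)}(\bX_n)=\frac{1-\lambda_m}c+
 \Bigl(\frac{\lambda_m}{c+1/3}+\frac{1-\lambda_m}c\Bigr)\frac1n\sum_{i=1}^nx_i^2+o(1).
\]
If $n^{-1}\sum_ix_i^2$ has no limit, then no constant satisfies (C4), and
\eqref{eq:main} fails for small $\varepsilon$.

If $n^{-1}\sum_ix_i^2$ converges, then (C4) holds, and the example shows that (C3)
cannot simply be omitted. Generate all the $\tilde x_i$ by quantile transformation
from one variable $U$, uniform on $[-1,1]$. Then $W\to\lambda_mU^2/(c+1/3)$. This
limit has a continuous law, and still does as $m\to\infty$. So
$\lim_m\lim_nq_{1nm}$ tends to $1-\alpha$ as $\varepsilon\to0$, and
\eqref{eq:main} again fails.

\subsection{Control by the sieves}

The following example uses the mechanism of the inconsistency example of Barron,
Schervish and Wasserman (1999). For an earlier critique of Shalizi's assumptions,
see Appendix B of Mildner (2026).

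Let the truth be $y_{ij}=x_i+z_{ij}$. A sequence $\theta=(\theta_i)$ specifies
$y_{ij}\sim N(x_i+\theta_i,1)$, so that
$\log R_n(\theta)=\sum_{i\le n}\sum_{j\le m}(\theta_iz_{ij}-\theta_i^2/2)$. Let two
models each contain the constant sequences $1$ and $2$. Let $\M_1$ also contain the
indicator $\theta^\circ$ of the perfect squares, and put
$\tilde\Theta_1=\{\theta^\circ\}$. All these points have positive prior mass. Then
$h(\theta^\circ)=0$ and $\log R_n(\theta^\circ)\sim-m\sqrt n/2$.

Now add sequences $\theta^{(l)}$, $l\ge1$, that vanish for $i\le l$, with prior
masses proportional to $l^{-2}$. Since $R_n(\theta^{(n)})=1$, the posterior odds of
$\theta^\circ$ against $\theta^{(n)}$ tend to zero. Thus $v_{1nm}\to1$, although
$\tilde k=1$ and (C1) holds in both of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=3em]
\item Let $\theta^{(l)}_i=i$ for $i>l$, place these points in $\M_2$, and take
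$\G_n=\Theta_k$. They all lie in $I$, so (S1)--(S7) hold on either reading.
Therefore $I$ cannot be exempted from uniformity.
\item Let $\theta^{(l)}_i=1$ for $i>l$, so that $h(\theta^{(l)})=m/2$. Place these
points in $\M_1$, and let $\G_n$ omit those with $l>e^n$. The sieves are finite and
increasing, so (S5) holds on the second reading, as does (S7). Condition (S6) holds
because the positive martingale $Z_t(\Theta_1)$ is almost surely bounded, while
$t^{-1}\log Z_t(\G_n)\to0$. On that reading, therefore, (S6) for $\G_n$ alone does
not suffice.
\end{enumerate}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of
posterior distributions in nonparametric problems. {\it Annals of Statistics},
{\bf 27}, 536--561.
\item Bhattacharya, S. (2013). A fully Bayesian approach to assessment of model
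adequacy in inverse problems. {\it Statistical Methodology}, {\bf 12}, 71--83.
arXiv:1203.2403.
\item Chatterjee, D. and Bhattacharya, S. (2020a). A Bayesian multiple testing
paradigm for model selection in inverse regression problems. arXiv:2007.07847.
\item Chatterjee, D. and Bhattacharya, S. (2020b). Posterior consistency of Bayesian
inverse regression and inverse reference distributions. arXiv:2005.00236.
\item Chatterjee, D., Maitra, T. and Bhattacharya, S. (2020). A short note on almost
sure convergence of Bayes factors in the general set-up. {\it The American
Statistician}, {\bf 74}, 17--20. arXiv:1703.04956.
\item Ledoux, M. (2001). {\it The Concentration of Measure Phenomenon}. American
Mathematical Society.
\item Mildner, T. (2026). Asymptotics of Gibbs posterior measures on
infinite-dimensional hypothesis spaces. arXiv:2611.23214.
\item Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of
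generalized posteriors. {\it Journal of Machine Learning Research}, {\bf 22}.
arXiv:1907.09611.
\item M\"uller, P., Parmigiani, G., Robert, C. and Rousseau, J. (2004). Optimal
sample size for multiple testing: the case of gene expression microarrays.
{\it Journal of the American Statistical Association}, {\bf 99}, 990--1001.
\item Schwartz, L. (1965). On Bayes procedures. {\it Zeitschrift f\"ur
Wahrscheinlichkeitstheorie und Verwandte Gebiete}, {\bf 4}, 10--26.
\item Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and
misspecified models. {\it Electronic Journal of Statistics}, {\bf 3}, 1039--1074.
\end{list}

\end{document}
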